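# Variation Diminishing Approximation and Momentum in Dynamic Programming with Recursive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the function approximation scheme determines how much momentum can speed up fitted value function iteration. With one state variable, a totally nonnegative transition kernel and a unique monotone optimal policy, a variation diminishing scheme makes the Jacobian of the fitted Bellman operator totally nonnegative. We prove that for every affine problem whose matrix is irreducible, totally nonnegative and of spectral radius at most $1-\delta^2$, $k$ steps of Nesterov's method multiply the error by at most $(1+k\delta)(1-\delta)^k$ in a norm weighted by the Perron vectors. Reversibility is not needed, and no constant depends on the grid. Over this class, the rate $1-\delta$ is optimal among polynomial methods, while heavy-ball momentum gains at most a constant factor uniformly. The bound can fail for averagers that merely preserve monotonicity. We deduce local acceleration for control problems with recursive preferences, and global acceleration for Epstein-Zin valuation with a totally nonnegative discretization and suitable known bounds on the wealth-consumption ratio.

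## 1 Introduction

Models with recursive preferences are often calibrated with patient agents and persistent shocks. The long-run risk model of Bansal and Yaron (2004), built on Epstein and Zin (1989) utility, is a leading example. These calibrations make value function iteration slow, because the number of iterations grows in proportion to the effective horizon.

Batista (2021) studies fitted value function iteration for such models, building on Ren and Stachurski (2020). He proves that averagers preserve stability and reports two experimental findings. First, variation diminishing spline approximation performs well, and he recommends it for its stability and smoothness. Second, heavy-ball momentum can cut the number of iterations by almost two orders of magnitude. The findings are presented separately, and the momentum parameters are found by numerical search. Does the variation diminishing property have anything to do with whether momentum works?

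This paper shows that it does. In monotone one-dimensional problems with a totally nonnegative kernel, such as a Gaussian or lognormal one, a variation diminishing scheme produces a totally nonnegative Jacobian. Recursive preferences only introduce positive reweightings, which preserve this property. The Jacobian is generally not similar to a symmetric matrix through any diagonal scaling. Nevertheless, when it is irreducible, Nesterov's method satisfies on the linearized problem exactly the error bound that it satisfies for symmetric positive semidefinite matrices, at every iteration (Theorem 3). The proof rests on an inequality for totally nonnegative matrices (Theorem 2), obtained by comparing a vector-valued function with its arc length. Theorems 4 and 5 apply the bound to control problems, locally, and to Epstein-Zin valuation, globally.

We then compare techniques. On this class, no polynomial method has a better uniform rate than Nesterov's. Heavy-ball momentum, the form used by Batista (2021), cannot achieve a uniform square-root speed-up however it is tuned. Eigenvalues conceal this: they are real, and on each fixed matrix they predict that heavy-ball momentum is the faster of the two. Finally, an averager that preserves monotonicity but is not variation diminishing can rule out acceleration.

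Stability of averagers goes back to Gordon (1995) and Stachurski (2008), and the two forms of momentum to Polyak (1964) and Nesterov (1983). For policy evaluation, Goyal and Grand-Clément (2019) prove accelerated asymptotic rates for reversible chains and note that a real spectrum suffices. Farahmand and Ghavamzadeh (2021) obtain related rates for reversible chains. The closest work is Akian et al. (2022), who show that Nesterov's asymptotic rate holds when the rescaled spectrum lies in the region bounded by the curve $\xi^2/(2\xi-1)$, $|\xi|=1$. Cowal, Marshall, and Pollock (2025) treat other cusped regions. Outside the reversible case, these spectral arguments leave an instance-dependent constant, which can be exponential in the number of states. De La Vega and Farahmand (2026) obtain non-asymptotic gains of a different kind, using exact solves in a surrogate model. Halperin (1962), Delyon and Delyon (1999), and Badea and Seifert (2016) give inequalities related to Theorem 2 for products of orthogonal projections, with constants that depend on the number of factors. Our constant does not. To the best of our knowledge, no dimension-free acceleration bound was known for totally nonnegative matrices.

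Section 2 fixes notation and Section 3 describes the model. Section 4 proves the acceleration results. Section 5 compares techniques, and Section 6 concludes.

## 2 Preliminaries

We write $\rho(J)$ for the spectral radius of a matrix $J$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm.

**Definition** (Total Nonnegativity)**.** A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. A probability kernel $Q$ between real intervals is TN if $\det[Q(z_i,E_j)]\ge0$ for all points $z_1<\dots<z_n$ and intervals $E_1<\dots<E_n$.

Products of TN matrices are TN by the Cauchy-Binet formula. Gaussian location kernels are TN (Karlin 1968), and the property survives nondecreasing transformations of either variable, including truncation. We will use the following classical facts, due to Whitney (1952), Loewner (1955), and Gantmacher and Krein; see Pinkus (2010).

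**Theorem 1** (Whitney, Loewner, Gantmacher and Krein)**.**

*(a) Every square TN matrix is a limit of nonsingular TN matrices.*

*(b) Every nonsingular TN matrix is a product of positive diagonal matrices and matrices $I+tE_{ij}$ with $t>0$ and $|i-j|=1$, where $E_{ij}$ is a matrix unit.*

*(c) The eigenvalues of a square TN matrix are real and nonnegative.*

Let $\mathcal T$ be the class of Kronecker products of one or more irreducible TN matrices. Each $J\in\mathcal T$ has positive right and left Perron vectors $r$ and $l$, the Kronecker products of those of its factors.

**Definition** (Perron Weights)**.** The *Perron weights* of $J$ are the probabilities $\pi_i\propto l_i/r_i$. For $g,g':\{1,\dots,m\}\to\mathbb R^d$, let $\langle g,g'\rangle_\pi=\sum_i\pi_i\,g(i)\cdot g'(i)$, with norm $\|\cdot\|_\pi$.

If $J$ is a multiple of a stochastic matrix, then $\pi$ is the stationary distribution. Let $\Lambda(J)\in[1,\infty]$ be the least constant such that $J_{ij}\le\Lambda J_{i'j}$ for all $i,i',j$, taken to be $\infty$ if there is none. To pass to the supremum norm we will pay the factor

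$$\kappa(J)=\min\Big\{(\min_i\pi_i)^{-1/2},\ 3\Lambda(J)^{3/2}\Big\}.$$

It enters iteration counts only through its logarithm.

## 3 Fitted MDP Model

Let the state space $X$ be a compact interval with nodes $x_1<\dots<x_m$. An averager maps nodal values $v\in\mathbb R^m$ to $Av=\sum_jv_jB_j$, where the $B_j$ are continuous, nonnegative, not identically zero, and sum to one.

**Definition** (Variation Diminishing Averager)**.** $A$ is *variation diminishing* if the matrix $[B_j(y_i)]$ is TN for all $y_1<\dots<y_n$ in $X$.

B-spline bases and Gaussian kernels are TN (Karlin 1968). Hence piecewise linear interpolation, variation diminishing spline approximation and Gaussian kernel smoothers all qualify.

We consider state-action aggregators of the form

$$H(x,a,v)=\Psi\Big(x,a,\int\phi(v(y))\,Q(f(x,a),dy)\Big),$$

which includes additive, risk-sensitive and Epstein-Zin preferences. The fitted Bellman operator on nodal values is

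$$F(v)_i=\max_{a\in\Gamma(x_i)}H(x_i,a,Av).$$

Integrals and maxima are computed exactly. Fix constants $w_1<w_2$ and assume:

(A1) Each $\Gamma(x_i)$ is nonempty and compact, $f$ is continuous in $a$, and $Q$ is weakly continuous and TN. On a neighborhood of $[w_1,w_2]$, $\phi$ is continuously differentiable with $\phi'>0$. For $t$ in a neighborhood of $\phi([w_1,w_2])$, $\Psi(x,a,t)$ and $\Psi_t(x,a,t)$ are continuous in $(a,t)$, with $\Psi_t>0$.

(A2) On continuous functions $v$ with values in $[w_1,w_2]$, $H$ is convex in $v$ and takes values in $[w_1,w_2]$. Moreover, $H(x,a,w_2)\le w_2-\epsilon$ for some $\epsilon>0$.

Then $F$ is an isotone convex self-map of $[w_1,w_2]^m$ with $F(w_2)\le w_2-\epsilon$. By the theorem of Du (1990), it has a unique fixed point $v^*$ there, as in Batista (2021). Concave minimization problems reduce to this case by a change of sign. We also assume:

(A3) At $v^*$, the maximizer $a_i$ at each node is unique, and $z_i=f(x_i,a_i)$ is nondecreasing in $i$.

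**Lemma 1.** *If (A1)–(A3) hold and $A$ is variation diminishing, then $F$ is differentiable at $v^*$, its Jacobian $J$ is TN, and $\rho(J)<1$.*

*Proof.* The objective and its gradient in $v$ are jointly continuous, and the maximizer over the compact action set is unique. The envelope theorem of Danskin (1967) therefore gives differentiability, with

$$J_{ij}=c_i\int\phi'(Av^*(y))\,B_j(y)\,Q(z_i,dy),$$

where $c_i>0$ is the relevant value of $\Psi_t$. Partition $X$ into intervals $E_1<\dots<E_n$ and pick $y_s\in E_s$. The corresponding Riemann sum is the product of the TN matrices $[c_iQ(z_i,E_s)]$ and $[\phi'(Av^*(y_s))B_j(y_s)]$. Letting the mesh vanish shows that $J$ is TN.

The vector $u=w_2-v^*$ is positive, since $v^*\le F(w_2)\le w_2-\epsilon$. Convexity gives $Ju\le F(w_2)-v^*\le u-\epsilon$. Hence $\rho(J)<1$. □

## 4 Value Function Iteration Algorithm with Momentum

We first prove an inequality for TN matrices. We then use it to bound the error of Nesterov's method on affine problems, and finally treat nonlinear problems. Below, matrices act on the index $i$, and $U$ acts on the values $g(i)$.

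**Theorem 2.** *Let $J\in\mathcal T$ have Perron weights $\pi$, and let $P=J/\bar\rho$ with $\bar\rho\ge\rho(J)$. For every $d$, every $g:\{1,\dots,m\}\to\mathbb R^d$ and every linear contraction $U$ of Euclidean $\mathbb R^d$,*

$$2\langle g-Pg,\,UPg\rangle_\pi\le\|g\|_\pi^2-\|Pg\|_\pi^2.\tag{1}$$

*Proof.* In Steps 1–4, $J$ is irreducible and TN, and $\bar\rho=\rho(J)$.

Step 1: $P$ may be taken to be a product of elementary averaging matrices.

Let $R=\operatorname{diag}(r)$. The matrix $R^{-1}PR$ is TN and stochastic, with stationary distribution proportional to $l_ir_i$. Up to a constant factor, $g\mapsto R^{-1}g$ is an isometry between the two weighted spaces. So we may assume that $P$ is stochastic.

Approximate $P$ using Theorem 1(a) and normalize the rows. The approximants are eventually irreducible, and their stationary distributions converge to $\pi$. So we may also assume that $P$ is nonsingular.

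Write $P=G_N\cdots G_1$ as in Theorem 1(b). Put $u_0=\mathbf 1$, $u_n=G_nu_{n-1}$ and $P_n=\operatorname{diag}(u_n)^{-1}G_n\operatorname{diag}(u_{n-1})$. Since $u_N=\mathbf 1$, we have $P=P_N\cdots P_1$ with every $P_n$ stochastic. After discarding identity factors, each $P_n$ replaces one coordinate $g(i)$ by $(1-t)g(i)+tg(j)$, where $|i-j|=1$ and $0<t<1$. This is the corner cutting factorization of Goodman and Micchelli (1988).

Step 2: each factor is an average over an interval.

Define positive probability vectors by $\pi^N=\pi$ and $\pi^{n-1}=\pi^nP_n$. Stationarity gives $\pi^0=\pi$. Cut $[0,1]$ into consecutive cells of lengths $\pi^n_1,\dots,\pi^n_m$, and let $[u]_n$ be the step function equal to $u(i)$ on the $i$th cell.

If $P_n$ has parameters $i,j,t$, then

$$\pi^{n-1}_i=(1-t)\pi^n_i,\qquad\pi^{n-1}_j=\pi^n_j+t\pi^n_i,$$

and the other lengths agree. Thus the new $i$th cell consists of two pieces: the old $i$th cell and an adjacent part of the old $j$th cell. The function $[P_nu]_n$ is obtained by averaging $[u]_{n-1}$ over this new cell.

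Let $\omega_n$ be the function with integral zero and unit $L^2$ norm that is a negative constant on the left piece, a positive constant on the right piece, and zero elsewhere. With $k_n=\min\{i,j\}$, there is a constant $c_n>0$ such that, for all scalar or vector-valued $u$,

$$[u]_{n-1}-[P_nu]_n=c_n\,\omega_n\,\big(u(k_n+1)-u(k_n)\big).\tag{2}$$

Step 3: both sides of (1) decompose along the factors.

Let $g_0=g$ and $g_n=P_ng_{n-1}$, and put $\eta_n=c_n\big(g_{n-1}(k_n+1)-g_{n-1}(k_n)\big)\in\mathbb R^d$. By (2), $[g_{n-1}]_{n-1}-[g_n]_n=\omega_n\eta_n$. This is orthogonal to $[g_n]_n$, which is constant on the support of $\omega_n$. Since $\pi^0=\pi^N=\pi$, we obtain

$$\|g\|_\pi^2-\|Pg\|_\pi^2=\sum_n|\eta_n|^2,\qquad\langle g-Pg,UPg\rangle_\pi\le\sum_n|\eta_n|\,\Big|\int\omega_n[g_N]_N\Big|.\tag{3}$$

Step 4: comparison with arc length.

Let $s_n(i)=\sum_{j<i}|g_n(j+1)-g_n(j)|$. The increments of $P_nu$ are nonnegative linear combinations of the increments of $u$. By the triangle inequality, $P_ns_{n-1}-s_n$ is therefore nondecreasing. Applying (2) to $s_{n-1}$ gives

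$$[s_{n-1}]_{n-1}-[s_n]_n=|\eta_n|\,\omega_n+b_n,\qquad b_n\text{ nondecreasing}.\tag{4}$$

For any step function $h$,

$$\int\omega_nh=\sum_y\big(h(y+)-h(y-)\big)\int_y^1\omega_n,$$

and each weight $\int_y^1\omega_n$ is nonnegative. This has two consequences. First, $\int\omega_nb_{n'}\ge0$ for all $n,n'$. Second, $|\int\omega_n[g_N]_N|\le\int\omega_n[s_N]_N$. We also have $\int\omega_n[s_n]_n=0$. Summing (4) over the indices $n'>n$ now yields

$$\Big|\int\omega_n[g_N]_N\Big|\le\int\omega_n\big([s_N]_N-[s_n]_n\big)\le-\sum_{n'>n}|\eta_{n'}|\int\omega_n\omega_{n'}.$$

Substituting in (3),

$$\begin{aligned}2\langle g-Pg,UPg\rangle_\pi&\le-2\sum_{n<n'}|\eta_n||\eta_{n'}|\int\omega_n\omega_{n'}\\&=\sum_n|\eta_n|^2-\int\Big(\sum_n|\eta_n|\omega_n\Big)^2\\&\le\|g\|_\pi^2-\|Pg\|_\pi^2.\end{aligned}$$

Step 5: (1) is preserved by Kronecker products and scaling.

Suppose that $P'$ and $P''$ satisfy (1), and let them act on the first and second index of $g$ respectively. Both are contractions, as $U=0$ shows. With $P=P'P''$,

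$$\langle g-Pg,UPg\rangle=\langle g-P'g,(UP'')P'g\rangle+\langle P'g-P''P'g,UP''P'g\rangle.$$

In the first term, regard $g$ as a function of its first index, with values in the Euclidean space of functions of the second index, and use the contraction $UP''$. That term is at most $\frac12(\|g\|^2-\|P'g\|^2)$. The second is at most $\frac12(\|P'g\|^2-\|Pg\|^2)$. Hence $P'\otimes P''$ satisfies (1).

Finally, a scalar $t\in[0,1]$ satisfies (1) as a $1\times1$ matrix, because $2t(1-t)\le1-t^2$. Taking $t=\rho(J)/\bar\rho$ completes the proof. □

We apply Theorem 2 with $U$ equal to a shift in time.

**Lemma 2.** *Let $P$ be as in Theorem 2 and $u\in\mathbb R^m$. Define $z_{-1}=-u$, $z_0=0$, $z_{k+1}=P(2z_k-z_{k-1})$ and $d_k=z_k-z_{k-1}$. Then, for all $k\ge0$,*

$$\|d_k\|_\pi\le\|u\|_\pi\qquad\text{and}\qquad\|d_k\|_\infty\le\kappa(J)\|u\|_\infty.$$

*Proof.* Let $y_k=2z_k-z_{k-1}$. Then $d_k=y_k-z_k$ and $d_{k+1}=Py_k-z_k$, so

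$$\|d_k\|_\pi^2-\|d_{k+1}\|_\pi^2=\|y_k\|_\pi^2-\|Py_k\|_\pi^2-2\langle y_k-Py_k,z_k\rangle_\pi.$$

Let $g(i)=(y_0(i),\dots,y_{n-1}(i))$ and $U(t_0,\dots,t_{n-1})=(0,t_0,\dots,t_{n-2})$. Then $UPg=(z_0,\dots,z_{n-1})$. Summing over $k<n$ and using (1) gives $\|d_n\|_\pi\le\|d_0\|_\pi=\|u\|_\pi$. This also proves the supremum bound with the constant $(\min_i\pi_i)^{-1/2}$.

Now suppose that $\Lambda=\Lambda(J)$ is finite, and normalize $\sum_il_i=1$. Averaging $J_{ij}\le\Lambda J_{i'j}$ over $i'$ with weights $l_{i'}$ gives $P_{ij}\le\Lambda l_j$. Also $r_i\le\Lambda r_{i'}$ for all $i,i'$, so $l_j\le\Lambda\pi_j$. By the Cauchy-Schwarz inequality, $\|Ph\|_\infty\le\Lambda^{3/2}\|h\|_\pi$ for every vector $h$. The remaining bound follows from $d_0=u$, $d_1=Pu$ and $d_{k+1}=P(2d_k-d_{k-1})$ for $k\ge1$. □

Algorithm 1 is Nesterov's iteration. It differs from the momentum algorithm of Batista (2021) in that the extrapolation takes place *before* the Bellman operator is applied.

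---

**Algorithm 1** Fitted Value Function Iteration with Look-Ahead Momentum

Input: an operator $F$, an initial guess $v_0$ and $\delta\in(0,1)$

Set $v_{-1}=v_0$ and $\alpha=(1-\delta)/(1+\delta)$.

**for** $k=0,1,2,\dots$ **do** $\quad v_{k+1}\leftarrow F\big(v_k+\alpha(v_k-v_{k-1})\big)$

---

**Theorem 3.** *Let $F(v)=c+Jv$ with $J\in\mathcal T$ and $\rho(J)\le1-\delta^2$, and let $v^*$ be its fixed point. The errors $e_k=v_k-v^*$ of Algorithm 1 satisfy, for all $k\ge0$,*

$$\|e_k\|_\pi\le(1+k\delta)(1-\delta)^k\|e_0\|_\pi,\qquad\|e_k\|_\infty\le\kappa(J)(1+k\delta)(1-\delta)^k\|e_0\|_\infty.$$

*If $\rho(J)=1-\delta^2$, the first bound is attained at every $k$ by $e_0=r$.*

*Proof.* With $P=J/(1-\delta^2)$, the errors satisfy

$$e_{k+1}=P\big(2(1-\delta)e_k-(1-\delta)^2e_{k-1}\big).\tag{5}$$

Apply Lemma 2 with $u=e_0$. Then $e_k=(1-\delta)^k(d_k+\delta z_k)$, since both sides agree for $k=0,1$ and satisfy (5) for $k\ge1$. Both bounds follow from $z_k=d_1+\dots+d_k$. If $Pu=u$, then $d_k=u$ and $z_k=ku$. □

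We now turn to nonlinear problems. With $p=1-\delta/2$, we will use

$$1-\delta\le p^2,\qquad(1+k\delta)(1-\delta)^k\le2p^k\le2e^{-k\delta/2}.\tag{6}$$

**Theorem 4.** *In the setting of Lemma 1, suppose that $J$ is irreducible. Choose $\delta\in(0,1)$ with $\rho(J)\le1-\delta^2$, and let $\kappa=\kappa(J)$. Choose $R>0$, as differentiability permits, such that*

$$\|F(v^*+y)-v^*-Jy\|_\infty\le\frac{\delta^2}{64\kappa}\|y\|_\infty\quad\text{whenever }\|y\|_\infty\le R.$$

*If $\|v_0-v^*\|_\infty\le R/(16\kappa)$, then Algorithm 1 satisfies*

$$\|v_k-v^*\|_\infty\le4\kappa(1-\delta/2)^k\|v_0-v^*\|_\infty\quad\text{for all }k\ge0.$$

*Proof.* All norms are supremum norms. Write $e_{j+1}=Jy_j+\zeta_j$, where $y_j=(1+\alpha)e_j-\alpha e_{j-1}$. The solution of (5) with initial values $e_{-1}=0$ and $e_0=u$ is $(1-\delta)^k(d_k+z_k)$. Superposition, Lemma 2 and (6) therefore give

$$\|e_k\|\le2\kappa p^k\|e_0\|+\kappa\sum_{j<k}(k-j)(1-\delta)^{k-1-j}\|\zeta_j\|.$$

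Suppose inductively that $\|e_j\|\le4\kappa p^j\|e_0\|$ for $-1\le j<k$. For $0\le j<k$ we then have $\|y_j\|\le16\kappa p^j\|e_0\|\le R$, and so $\|\zeta_j\|\le\frac14\delta^2p^j\|e_0\|$. The second term above is at most

$$\tfrac14\kappa\delta^2p^{k-1}\|e_0\|\sum_{n\ge0}(n+1)p^n=\kappa p^{k-1}\|e_0\|\le2\kappa p^k\|e_0\|.$$

This closes the induction. □

**Example** (Risk-sensitive growth)**.** Consider a compact version of the growth model in Batista (2021):

$$v(x)=\max_{a_0\le a\le x-c_0}\Big\{\log(x-a)+\frac\beta\theta\log\mathbb E\,e^{\theta v(x')}\Big\}.$$

Here $\theta,a_0,c_0>0$, $\beta\in(0,1)$ and $a_0+c_0\le\min X$. Next period's state $x'$ is a positive power of $a$ times a lognormal shock, truncated to $X$. Conditions (A1) and (A2) hold. Since $\log(x-a)$ has strictly increasing differences, maximizers are nondecreasing in $x$ (Topkis 1978). So (A3) holds whenever they are unique. In that case

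$$J_{ij}=\beta\,\frac{\int e^{\theta Av^*}B_j\,dQ(a_i,\cdot)}{\int e^{\theta Av^*}\,dQ(a_i,\cdot)}>0.$$

The rows sum to $\beta$, so we can take $\delta=\sqrt{1-\beta}$ without any tuning. Let $\Lambda_0<\infty$ bound the likelihood ratio between the transition laws of any two feasible actions. Then $\Lambda(J)\le\Lambda_0^2$, so $\kappa\le3\Lambda_0^3$ for every grid, every $\theta$ and every $\beta$. The radius $R$ may depend on all three.

For Epstein-Zin valuation we can dispense with an accurate initial guess. Let $\beta$ be the discount factor, $\gamma$ the risk aversion and $\psi$ the elasticity of intertemporal substitution. Put $\theta=(1-\gamma)/(1-1/\psi)$. If $v^{1/\theta}$ is the wealth-consumption ratio, the fitted recursion is

$$v=F(v):=\big(1+(Mv)^{1/\theta}\big)^\theta,\qquad M_{ij}=\beta^\theta G(x_i)\int B_j(y)\,Q(x_i,dy),\tag{7}$$

where powers act coordinatewise. Here $G(x)=\mathbb E[(C'/C)^{1-\gamma}\mid x]$, and consumption growth is independent of the next state given $x$.

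**Example** (Long-run risk)**.** In the constant-volatility model of Bansal and Yaron (2004), truncated to $X$, the kernel $Q$ is a truncated Gaussian. With a variation diminishing averager, $M$ is positive and TN by the argument of Lemma 1. Several independent states of this kind, with a tensor-product scheme and a multiplicatively separable $G$, also give $M\in\mathcal T$.

Suppose that the wealth-consumption ratio is known to lie in $[h_1,h_2]$, where $h_2>h_1\ge2(1+|\theta|)$. Let $\mathcal I$ be the interval with endpoints $h_1^\theta$ and $h_2^\theta$. Define

$$\mu=\frac{2(1+|\theta|)}{h_1},\qquad\sigma=1+2\mu,\qquad\chi(t)=\sigma t-t\,(1-t^{-1/\theta})^\theta.$$

Algorithm 2 uses the shifted splitting familiar from monotone iteration (Sattinger 1972). Its two-loop structure resembles that of Lin, Mairal, and Harchaoui (2015).

---

**Algorithm 2** Accelerated Epstein-Zin Valuation

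Input: $u_0\in\mathcal I^m$ and an integer $K$

**for** $n=0,1,2,\dots$ **do**

1. Run $K$ steps of Algorithm 1 on $v\mapsto(Mv+\chi(u_n))/\sigma$, from $v_0=0$, with $\delta=\sqrt{\mu/3}$.
2. Clip each coordinate of the result to $\mathcal I$, and call this $u_{n+1}$.

---

**Theorem 5.** *Let $\theta\ne0$ and $M\in\mathcal T$. Suppose that (7) has a solution $v^*\in\mathcal I^m$, with $h_2>h_1\ge2(1+|\theta|)$. Put $L=10(1+|\theta|)h_2/h_1$, $D=|\theta|\log(h_2/h_1)$ and $\kappa=\kappa(M)$. If $0<\varepsilon\le1/2$ and*

$$K\ge2\sqrt{3/\mu}\,\big(3D+\log(8\kappa L/\varepsilon)\big),$$

*then, from every $u_0\in\mathcal I^m$, Algorithm 2 satisfies*

$$\max_i|\log(u_{n,i}/v_i^*)|\le De^{-n/L}+\varepsilon/2.$$

*For fixed $\theta$ and $h_2/h_1$, accuracy $\varepsilon$ thus costs $O\big(\sqrt{h_1}\,\log(1/\varepsilon)\log(\kappa/\varepsilon)\big)$ multiplications by $M$.*

*Proof.* Write $\Delta(u)=\max_i|\log(u_i/v_i^*)|$, so that $\Delta\le D$ on $\mathcal I^m$. For $t\in\mathcal I$, let $\omega=t^{-1/\theta}\in[1/h_2,1/h_1]$. Bernoulli's inequality and $\mu\le1$ give

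$$1-\mu/2\le(1-\omega)^s\le1+\mu\quad\text{whenever }|s|\le1+|\theta|.\tag{8}$$

Step 1: Theorem 3 applies to the inner loop.

Equation (7) is equivalent to $Mv^*=v^*(1-(v^*)^{-1/\theta})^\theta$, that is, to $\sigma v^*=Mv^*+\chi(v^*)$. By (8), $Mv^*\le(1+\mu)v^*$. Hence

$$\rho(M/\sigma)\le\frac{1+\mu}{1+2\mu}\le1-\frac\mu3.$$

The inner problem has the solution $\Phi(u)=(\sigma I-M)^{-1}\chi(u)$, and $\Phi(v^*)=v^*$.

Step 2: $\Delta(\Phi(u))\le(1-1/L)\Delta(u)$ on $\mathcal I^m$.

By (8), both $\chi(t)$ and $\chi'(t)=\sigma-(1-\omega)^{\theta-1}$ are positive. Moreover,

$$1-\frac{t\chi'(t)}{\chi(t)}=\frac{\omega(1-\omega)^{\theta-1}}{\sigma-(1-\omega)^\theta}\ge\frac{1/(2h_2)}{5\mu/2}=\frac1L.$$

So $\chi(u)$ lies between $e^{-(1-1/L)\Delta(u)}\chi(v^*)$ and $e^{(1-1/L)\Delta(u)}\chi(v^*)$. The claim follows because $(\sigma I-M)^{-1}$ is nonnegative.

Step 3: inner errors do not accumulate.

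By Step 2, the largest coordinate of $\Phi(u_n)$ is at most $e^{3D}$ times the smallest. By Theorem 3 and (6), the inner loop computes each coordinate with relative error at most $2\kappa e^{3D-K\delta/2}\le\varepsilon/(4L)$. Its logarithmic error is then at most $\varepsilon/(2L)$. Clipping moves no coordinate away from $v^*$. Therefore

$$\Delta(u_{n+1})\le(1-1/L)\Delta(u_n)+\frac{\varepsilon}{2L},$$

which gives the result. □

**Remark.** *The Jacobian of (7) at $v^*$ maps $v^*$ to $(1-(v^*)^{-1/\theta})v^*$, so its spectral radius is at least $1-1/h_1$. Ordinary iteration therefore needs on the order of $h_1$ steps per digit of accuracy, against $\sqrt{h_1}$ up to logarithms for Algorithm 2.*

## 5 Comparison of Techniques

In this section preferences are additive, $\beta=1-\delta^2$, and there is no choice, so $F(v)=c+Jv$. A *polynomial method* is one whose error after $k$ evaluations of $F$ is $p(J)e_0$, where $p$ is a real polynomial of degree at most $k$ with $p(1)=1$. This covers all momentum schemes with prescribed coefficients, whatever their memory.

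### 5.1 Comparison of acceleration techniques

Would another form of momentum do better? For $m\ge3$, let $S_m$ be the matrix that replaces coordinates $1,2$ by their mean, then coordinates $2,3$ by their mean, and so on. Thus $h=S_mg$ satisfies

$$h_1=\tfrac12(g_1+g_2),\qquad h_i=\tfrac12(h_{i-1}+g_{i+1})\quad(1<i<m),\qquad h_m=h_{m-1}.\tag{9}$$

This matrix is irreducible, TN and doubly stochastic, so its Perron weights are uniform. The Jacobian $J=\beta S_m$ arises from piecewise linear interpolation and the TN kernel $Q(x,\{x_j\})=\sum_iB_i(x)(S_m)_{ij}$.

The heavy-ball update of Batista (2021), with $v_{-1}=v_0$, is

$$v_{k+1}=(1-\tau)v_k+\tau F(v_k)+\alpha(v_k-v_{k-1}).\tag{10}$$

By Theorem 1(c), the spectrum of $\beta S_m$ lies in $[0,\beta]$. For each fixed $m$, Polyak's parameters therefore give (10) the asymptotic rate $(1-\delta)/(1+\delta)$, which is better than $1-\delta$. The next theorem shows that this comparison is misleading. Its proof uses approximate eigenvectors of the kind familiar for Toeplitz matrices (Trefethen and Embree 2005).

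**Theorem 6.** *(a) For every $k$,*

$$\liminf_{m\to\infty}\ \inf_p\|p(\beta S_m)\|_\pi\ge(1-\delta)^k,$$

*where $p$ ranges over real polynomials of degree at most $k$ with $p(1)=1$.*

*(b) Let $q\in(0,1)$. Suppose that for each $m$ there are real parameters $\alpha_m,\tau_m$ for which (10), with $J=\beta S_m$, satisfies $\|e_k\|_\infty\le C_mq^k\|e_0\|_\infty$ for all $k$ and $e_0$. If $\log C_m=o(m)$, then*

$$1-q\le\frac{5(1-\beta)}{2\beta}.$$

*Proof.* Write $S=S_m$ and $\lambda(\xi)=\xi^2/(2\xi-1)$. A real matrix has the same operator norm on complex vectors as on real ones, for both norms used here.

Step 1: proof of (a).

For $|\xi|=1$, let $g_i=\xi^i$ and $\lambda=\lambda(\xi)$, so that $|\lambda|\le1$. The entries of $Sg-\lambda g$ have modulus at most $2$. By (9), each entry with $1<i<m$ is half the preceding one. Hence $\|Sg-\lambda g\|_\pi^2\le10/m$, while $\|g\|_\pi=1$.

Let $N(p)=\max_{|\xi|=1}|p(\beta\lambda(\xi))|$. This is a norm on polynomials of degree at most $k$, so it controls their coefficients. Since $S$ is a contraction,

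$$\|p(\beta S)\|_\pi\ge(1-Cm^{-1/2})N(p),$$

with $C$ independent of $p$ and $m$. We finish with the Bernstein-Walsh argument. The function $\xi^{-k}p(\beta\lambda(\xi))$ is analytic and bounded on $|\xi|\ge1$. At $\xi=1/(1-\delta)$ we have $\beta\lambda(\xi)=1$, so the function equals $(1-\delta)^k$ there. The maximum principle gives $N(p)\ge(1-\delta)^k$.

Step 2: a resolvent bound for (b).

Drop the subscripts on $\alpha$ and $\tau$. We have $\tau\ne0$, since otherwise $e_k=e_0$. Put $t(\lambda)=1+\alpha-\tau+\tau\beta\lambda$. Then $e_{k+1}=t(S)e_k-\alpha e_{k-1}$, and we write $e_k=p_k(S)e_0$.

For $|z|>q$, the matrix $E=\sum_{k\ge0}z^{-k}p_k(S)$ has norm at most $C_m/(1-q/|z|)$ and satisfies $E\,(z+\alpha/z-t(S))=(z-\alpha)I$. If $z$ is also a root of

$$z^2-t(\lambda)z+\alpha=0,\tag{11}$$

it follows that, for every $g$,

$$|z-\alpha|\,\|g\|_\infty\le\frac{|\tau|\beta C_m}{1-q/|z|}\,\|Sg-\lambda g\|_\infty.\tag{12}$$

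Step 3: the constraint from $\lambda=1$.

Take $\lambda=1$ and $g=\mathbf 1$. A root with $|z|>q$ would equal $\alpha$ by (12). Then (11) would give $t(1)=1+\alpha$, and so $\tau=0$. Hence both roots $z_1,z_2$ have modulus at most $q$. Consequently $|\alpha|\le q^2$ and $\tau(1-\beta)=(1-z_1)(1-z_2)\le4$. The left side of (11) is nonnegative at $z=q$, which rearranges to

$$\tau(1-\beta)\ge(1-q)(1-\alpha/q)>0.\tag{13}$$

Pass to a subsequence along which $(\alpha_m,\tau_m)$ converges. The limit $(\alpha,\tau)$ also satisfies (13).

Step 4: the constraint from a complex $\lambda$.

Fix $s\in(0,1)$ and let $\lambda=\lambda(\mathrm is)$. Define $g_1=1$, $g_2=2\lambda-1$ and $g_{j+1}=\lambda(2g_j-g_{j-1})$. The characteristic roots of this recursion are $\mathrm is$ and $\mathrm is/(2\mathrm is-1)$. Both lie inside the unit circle, so $g_j$ decays geometrically. By (9), $Sg-\lambda g$ vanishes except for its last entry $\lambda(g_{m-1}-g_m)$, which is exponentially small in $m$.

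Suppose that (11), with the limiting parameters, had a root of modulus greater than $q$. The corresponding roots $z_m$ would stay bounded away from the disk $|z|\le q$, with $|z_m-\alpha_m|\ge q-q^2$. This contradicts (12), because $\log C_m=o(m)$. So both limiting roots have modulus at most $q$.

It follows that $|\operatorname{Im}t(\lambda)|\le q-\alpha/q$. This is immediate if $\alpha=0$. Otherwise the roots are $\varrho e^{\mathrm i\varphi}$ and $(\alpha/\varrho)e^{-\mathrm i\varphi}$ with $|\alpha|/q\le\varrho\le q$. The convex function $(\varrho-\alpha/\varrho)^2$ equals $(q-\alpha/q)^2$ at both ends of this range, which proves the claim.

Now $\operatorname{Im}\lambda=2s^3/(1+4s^2)$ tends to $2/5$ as $s\to1$. Together with (13),

$$\tfrac25\tau\beta\le q-\frac\alpha q\le1-\frac\alpha q\le\frac{\tau(1-\beta)}{1-q}.$$

Dividing by $\tau>0$ proves (b). □

On the same matrices, Algorithm 1 satisfies $\|e_k\|_\infty\le2\sqrt m\,(1-\delta/2)^k\|e_0\|_\infty$. For $\beta$ near one, heavy-ball momentum can match this rate only with a constant that is exponentially large in $m$.

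### 5.2 Comparison of approximation techniques

Would any stable, monotonicity-preserving scheme serve as well? The following variant of the chain example of Goyal and Grand-Clément (2019) shows that it would not.

**Example** (A monotone averager that prevents acceleration)**.** On a uniform grid, let $Av$ be the piecewise linear function with

$$Av(x_i)=(Pv)_i:=(1-1/m)\,v_{\min\{i+1,m\}}+v_1/m.$$

This averager preserves monotonicity, and it approximates every continuous function uniformly as $m\to\infty$. Let the state be constant over time, which is a TN kernel. Then $J=\beta P$. The Perron weights are $\pi_i=(1-1/m)^{i-1}/m$ for $i<m$ and $\pi_m=(1-1/m)^{m-1}$, all of which are at least $1/(em)$.

Let $k\ge1$ and $m\ge2k+1$, and start the chain $P$ from state $k+1$. If it jumps to state $1$ during its first $k$ steps, it stays below $k+1$ through step $k$. Thus, for $0\le j,j'\le k$, the entry $(P^j)_{k+1,\,k+1+j'}$ equals $(1-1/m)^j$ if $j=j'$ and zero otherwise. For any polynomial $p(t)=\sum_{j\le k}p_jt^j$ with $p(1)=1$,

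$$\|p(J)\|_\infty\ge\sum_j|p_j|\beta^j(1-1/m)^j\ge\beta^k/2.$$

For the first $(m-1)/2$ steps, no polynomial method improves on the worst-case error of ordinary iteration by more than a factor of two. A variation diminishing scheme with an irreducible Jacobian and the same weights would have error at most $\sqrt{em}\,(1+k\delta)(1-\delta)^k$.

## 6 Conclusion

The variation diminishing property gives a reason to choose an approximation scheme that goes beyond stability and smoothness. In monotone one-dimensional problems with a totally nonnegative kernel, it yields a Jacobian on which Nesterov's method performs as it does on symmetric matrices. The placement of the momentum term matters, since the heavy-ball form has no comparable uniform guarantee.

Several cases remain open. Our result for control problems is local. Our integrals are exact, and quadrature need not preserve total nonnegativity. In several dimensions we cover only product structures, which excludes the stochastic volatility model in the momentum experiment of Batista (2021). Finally, we do not know whether inequality (1) holds when only the minors of order at most two are nonnegative. That would extend the theory to transition laws ordered by monotone likelihood ratio.
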